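\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}

\title{Sharp Stability of the Tempered Hilbert Simplex Isometry and Its Extension to Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The co-simplex of discrete tempered exponential measures, with its $t$-Hilbert distance, is isometric to a vector space with a tempered variation norm. We extend this isometry to a classification of all polytopal Hilbert geometries, with an optimal stability constant. For $t<1$, a convex domain maps with finite distortion to a polytope of the same dimension if and only if it is combinatorially equivalent to that polytope or to its dual. For the ordinary Hilbert metric, the same conclusion follows from any quasi-isometric embedding of multiplicative distortion less than $4/3$. This holds in every dimension, and no larger constant works. Consequently, a domain other than a simplex has distortion at least $2/\sqrt3$ to every normed space of its dimension when $t\ge1$, and infinite distortion when $t<1$. We also compute the exact tempered contraction ratio of a positive linear map.
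\end{abstract}

\section{Introduction}
Tempered Exponential Measures (TEMs) generalize exponential families by normalizing a power of the density \citep{ANW}. In the discrete case they form a curved surface called the co-simplex. \citet{ANNW} equipped this surface, and every bounded convex domain, with a tempered Hilbert distance. Their main result (Theorems~3 and~4) says that logarithmic parameterizations carry the distance on the co-simplex isometrically to a tempered variation norm. They also proved that the tempered contraction ratio of a positive linear map is at least the classical ratio of \citet{Birkhoff} (their Theorem~1).

In this paper, we determine how far the isometry extends and how stable it is. Every polytope has a piecewise linear model, which for the simplex is the whole variation space. We show that a map of distortion less than $4/3$ between two models forces the face lattices to be isomorphic or dual (Theorem~\ref{thm:main}), and that $4/3$ is optimal (Theorem~\ref{thm:sharp}). This gives a converse of the co-simplex isometry with a dimension-free gap (Theorem~\ref{thm:normed}). Theorem~\ref{thm:contr} replaces the contraction inequality by an exact formula.

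At $t=1$, the simplex isometry is due to \citet{Nussbaum} and \citet{Harpe}. \citet{FK} proved that no other Hilbert geometry is exactly isometric to a normed space, and \citet{Walsh} treated infinite dimensions. Exact isometries of polytopes were determined by \citet{LW}. If arbitrarily large distortion is allowed, then all $n$-dimensional polytopes are equivalent to $\bbR^n$ \citep{Bernig,Vernicos}, and no other domain is \citep{CV}. Our results concern the range between these two extremes. In that range, \citet{Foertsch} showed that smooth uniformly convex domains are roughly isometric to hyperbolic space. \citet{VW} showed that the asymptotic volume of a polytope counts its flags. Volume comparison, however, loses a factor exponential in $n$ and cannot separate polytopes with equally many flags.

The work closest to ours is that of \citet{FP}, who identified the asymptotic cone of a polytopal Hilbert geometry with the model used here. Our map to the model is the barycentric construction of \citet{Vernicos}, so the existence half of our classification is a modest addition to these two papers. The main contribution is the converse half and its sharp constant. It is an analogue for Hilbert geometries of the theorem of \citet{Amir} and \citet{Cambern} on spaces of continuous functions, and of its coarse versions \citep{Gorak,GP}.

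\section{Tempered Hilbert Geometries}

\subsection{A Primer on the $t$-Hilbert Distance}
\paragraph{Definitions} Throughout, $n\ge2$ and $d=n+1$. A \emph{domain} is a nonempty bounded open convex set $\Omega\subset\bbR^n$. Its Hilbert metric $\rho^\Omega$ is the logarithm of the cross-ratio. This metric is complete, and line segments are geodesics. With $\log_t x=(x^{1-t}-1)/(1-t)$, the $t$-Hilbert distance is $h_t\circ\rho^\Omega$, where
\[
h_t(u)=\log_t e^u=\int_0^u e^{(1-t)s}\,\mathrm{d}s .
\]
The function $h_t$ is increasing. It is convex for $t\le1$ and concave for $t\ge1$.

For a finite set $I$, let $H_I=\bbR^I/\bbR\one$ carry the variation norm $\|v\|=\max_iv_i-\min_iv_i$. We write $[k]=\{1,\dots,k\}$ and $H=H_{[d]}$, and we let $\one_S$ be the indicator vector of $S$.

\paragraph{The Co-simplex Isometry} For $t<2$, the co-simplex consists of the positive vectors $\tilde p\in\bbR^d$ with $\sum_i\tilde p_i^{\,2-t}=1$. Radial projection identifies it with the open simplex, and $\tilde p\mapsto\log\tilde p$ identifies it with $H$. In the notation of \citet{ANNW}, their isometry reads
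\begin{equation}\label{eq:source}
\rho_{t\text{-HG}}(\tilde p,\tilde q)=\|\log_t\tilde p\ominus_t\log_t\tilde q\|_{t\text{-var}}=h_t\big(\|\log\tilde p-\log\tilde q\|\big).
\end{equation}

\paragraph{Distortion} Let $f:(X,\rho)\to(Y,\rho')$ be a map of metric spaces. It has \emph{$t$-distortion} at most $D$ if, for some $\lambda>0$ and all $x,y$,
\[
\lambda\,h_t(\rho(x,y))\le h_t(\rho'(fx,fy))\le D\lambda\,h_t(\rho(x,y)).
\]
It has \emph{coarse distortion} at most $D$ if, for some $\lambda>0$, some $b\ge0$ and all $x,y$,
\begin{equation}\label{eq:coarse}
\lambda\,\rho(x,y)-b\le\rho'(fx,fy)\le D\lambda\,\rho(x,y)+b .
\end{equation}
Neither continuity nor surjectivity is assumed. We call $f$ \emph{roughly isometric} if \eqref{eq:coarse} holds with $\lambda=D=1$.

\begin{lemma}\label{lem:temp}
Let $f$ be a map between complete geodesic spaces homeomorphic to $\bbR^n$.
\begin{itemize}
\item[(i)] For every $t$, if $f$ has $t$-distortion at most $D$, then it has $1$-distortion at most $D$.
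\item[(ii)] For $t<1$, $f$ has finite $t$-distortion iff it is bi-Lipschitz and roughly isometric.
\item[(iii)] For $t\ge1$, $f$ has finite $t$-distortion iff it is bi-Lipschitz.
\end{itemize}
\end{lemma}
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Parameterizations of Polytopes}
\paragraph{Overparameterized Form} Let $P=\{x\in\bbR^n:\ell_i(x)>0,\ i\in I\}$ be an open polytope, with one affine function $\ell_i$ for each facet. Birkhoff's formula for the Hilbert metric \citep[see][Section~2]{LW} states that
\begin{equation}\label{eq:theta}
\rho^P(x,y)=\|\theta(x)-\theta(y)\|,\qquad\theta(x)=(-\log\ell_i(x))_{i\in I}\in H_I .
\end{equation}

\paragraph{Flag Form} For a face $G$ of $\bar P$, let $I(G)$ index the facets containing $G$, and put $e_G=\one_{I(G)}$. The map $G\mapsto I(G)$ reverses inclusion in both directions. A face is \emph{proper} if it differs from $\emptyset$ and $\bar P$. Define
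\[
\Sigma(P)=\Big\{\sum_Ga_Ge_G:\ a_G>0,\ G\text{ ranging over a chain of proper faces}\Big\}\subset H_I ,
\]
with the metric induced by $H_I$. The empty chain gives $0$. Equivalently, $w\in\Sigma(P)$ iff every superlevel set $\{i:w_i>s\}$ is of the form $I(G)$. These sets determine the chain of $w$ and its coefficients.

A flag $\bar P=G_0\supset G_1\supset\dots\supset G_n\supset G_d=\emptyset$, with $G_k$ of codimension $k$, gives a \emph{chamber}, the closed cone spanned by $e_{G_1},\dots,e_{G_n}$. Let $b_G$ be the barycenter of $G$. The assignment $e_G\mapsto b_G-b_{\bar P}$, extended linearly on each chamber, is a homeomorphism from $\Sigma(P)$ onto $\bbR^n$.

\begin{proposition}\label{prop:model}
Any two points of $\Sigma(P)$ are joined by a piecewise linear geodesic in $\Sigma(P)$. There is a bi-Lipschitz and roughly isometric bijection $\Phi_P:(P,\rho^P)\to\Sigma(P)$.
\end{proposition}
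For a simplex, every subset of $I$ is some $I(G)$. Then $\Sigma(P)=H$ is the target space of \eqref{eq:source}.

\paragraph{Minimal Form} A point $w=\sum_ka_ke_{G_k}$ of a chamber is constant on each of the nonempty blocks $I_k=I(G_k)\setminus I(G_{k-1})$, $k\in[d]$. Its values on the blocks form the decreasing vector
\[
z(w)=\sum_{k=1}^na_k\one_{[k]}\in H,\qquad z_k(w)-z_{k+1}(w)=a_k .
\]
The map $z:\Sigma(P)\to H$ is continuous, satisfies $\|z(w)\|=\|w\|$, and is an isometry on each chamber. It can be unfolded across the walls between chambers.

\begin{lemma}\label{lem:charts}
Let $\Sigma^\circ(P)$ be the open set of points whose chain has at least $n-1$ faces. There is a family of isometries $\zeta$ from open subsets of $\Sigma^\circ(P)$ onto open subsets of $H$, called charts, such that:
\begin{itemize}
\item[(i)] their domains cover $\Sigma^\circ(P)$, and $z$ is a chart on each open chamber;
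\item[(ii)] $z(w)$ is the decreasing rearrangement of $\zeta(w)$;
\item[(iii)] a chart followed by a coordinate permutation is a chart, and near a common point any two charts differ by a coordinate permutation.
\end{itemize}
\end{lemma}

\section{Stability of the Isometry}

\subsection{Almost Isometries of the Co-simplex}
We begin with maps on the variation space that satisfy
\begin{equation}\label{eq:bilip}
\|x-y\|\le\|F(x)-F(y)\|\le D\,\|x-y\|,\qquad 1\le D<4/3 .
\end{equation}
Let $\Gamma$ be the group of maps $g=\pm\pi$ of $H$, where $\pi$ permutes the coordinates. As $d\ge3$, the sign of $g$ is well defined. For $\emptyset\ne S\subsetneq[d]$, define $gS$ by $g\one_S=\one_{gS}$ in $H$. Thus $|gS|=|S|$ if the sign is $+$, and $|gS|=d-|S|$ if it is $-$. Put
\[
V_S=\{y\in H:\ \|y\|\le D,\ \ y_i-y_j\ge2-D\text{ for all }i\in S,\ j\notin S\}.
\]
This set is closed and convex. If $y\in V_S$ is represented with minimum $0$, then
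\begin{equation}\label{eq:round}
y_i\ge2-D>D/2\quad(i\in S),\qquad y_j\le2D-2<D/2\quad(j\notin S).
\end{equation}
In particular, the sets $V_S$ are pairwise disjoint.

\begin{lemma}\label{lem:linear}
If a linear map $L:H\to H$ satisfies \eqref{eq:bilip}, then there is $g\in\Gamma$ with $L\one_S\in V_{gS}$ for all $\emptyset\ne S\subsetneq[d]$.
\end{lemma}
For a non-linear map, the element $g$ attached to the derivative could a priori jump from point to point. An inequality from extremal set theory rules this out.

\begin{proposition}\label{prop:local}
Let $B\subset H$ be an open ball and let $F:B\to H$ satisfy \eqref{eq:bilip}. There is a unique $g\in\Gamma$ such that
\[
F(x+s\one_S)-F(x)\in s\,V_{gS}
\]
whenever $\emptyset\ne S\subsetneq[d]$, $s>0$ and $x,\,x+s\one_S\in B$.
\end{proposition}

\subsection{Classification of Polytopal Geometries}
Following $g$ from chart to chart along the ray through $e_G$ assigns to each face $G$ a face of the target. This leads to our main result.

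\begin{theorem}\label{thm:main}
Let $\Omega$ be a domain and $P$ an open polytope in $\bbR^n$, each with its Hilbert metric. The following are equivalent.
\begin{itemize}
\item[(i)] $\Omega$ is a polytope whose face lattice is isomorphic or anti-isomorphic to that of $P$.
\item[(ii)] There is a bi-Lipschitz and roughly isometric bijection $\Omega\to P$.
\item[(iii)] For some $t<1$ (equivalently, for every $t<1$), some map $\Omega\to P$ has finite $t$-distortion.
\item[(iv)] Some map $\Omega\to P$ has coarse distortion less than $4/3$.
\end{itemize}
These conditions also hold if, for some $t\ge1$, some map $\Omega\to P$ has $t$-distortion less than $4/3$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Every convex $N$-gon maps to every convex $(N+1)$-gon with coarse distortion at most $\frac43(1+\frac1N)$. Hence $4/3$ cannot be replaced by a larger constant in Theorem~\ref{thm:main}(iv).
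\end{theorem}

\subsection{Non-linear Embeddings in Normed Spaces}
Let $c_t(\Omega)$ be the infimum of the $t$-distortions of all maps from $(\Omega,\rho^\Omega)$ to $n$-dimensional normed spaces. The isometry \eqref{eq:source} gives $c_t=1$ for a simplex. Every other domain stays a fixed amount away from this value.

\begin{theorem}\label{thm:normed}
Let $\Omega\subset\bbR^n$ be a domain other than a simplex. Every map from $\Omega$ to an $n$-dimensional normed space has coarse distortion at least $2/\sqrt3$. Moreover,
\[
c_t(\Omega)=\infty\quad(t<1),\qquad\qquad c_t(\Omega)\ge2/\sqrt3\quad(t\ge1).
\]
For $t\ge1$, $c_t$ is finite exactly for polytopes, and is at most $2$ for cubes of every dimension.
\end{theorem}
The cubes show that the gap does not grow unboundedly with $n$.

\subsection{Exact Contraction Ratios}
Let $\calC\subset\bbR^d$ be a closed pointed convex cone. For nonzero $x,y\in\calC$, put $M(x/y)=\inf\{\beta>0:\beta y-x\in\calC\}$ and $\rho(x,y)=\log(M(x/y)M(y/x))$. Let $A$ be a linear map that sends $\calC\setminus\{0\}$ into itself, and define
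\[
\Lambda=\sup_{x,y}\rho(Ax,Ay),\qquad
\kappa_t(A)=\sup_{0<\rho(x,y)<\infty}\frac{h_t(\rho(Ax,Ay))}{h_t(\rho(x,y))}.
\]
Theorem~1 of \citet{ANNW} gives $\kappa_t(A)\ge\kappa_1(A)$. The exact value follows from an inequality of \citet{CF}, once that inequality is shown to be tight for every map at every scale.

\begin{theorem}\label{thm:contr}
Suppose $0<\Lambda<\infty$ and let $\varphi_\Lambda(u)=4\operatorname{artanh}(\tanh\frac\Lambda4\tanh\frac u4)$. Then
\[
\kappa_t(A)=\sup_{u>0}\frac{h_t(\varphi_\Lambda(u))}{h_t(u)} .
\]
This equals $\tanh(\Lambda/4)$ for $t\le1$, and $1-e^{-(t-1)\Lambda}$ for $t\ge3/2$. For $1<t<3/2$, it is strictly larger than both expressions and strictly smaller than $1$.
\end{theorem}

\section{Conclusion}
The co-simplex isometry is one case of a classification. For $t<1$, polytopal $t$-Hilbert geometries up to finite distortion correspond to face lattices up to duality. For $t\ge1$, all polytopes of a given dimension become equivalent, but distortion below $4/3$ still determines the face lattice up to duality.

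Some questions about the constants remain open. The optimality of $4/3$ is proved for coarse distortion, using polygons. We do not know what happens at $D=4/3$ itself, or whether a larger constant is valid for a fixed $n\ge3$ or when $b=0$ in \eqref{eq:coarse}. For normed targets, the best constant lies between $2/\sqrt3$ and $2$.

\begin{thebibliography}{99}\small
\bibitem[Amid et~al.(2023a)]{ANW} E.~Amid, R.~Nock, and M.~K. Warmuth. Clustering above exponential families with tempered exponential measures. In \emph{AISTATS}, 2023.
\bibitem[Amid et~al.(2023b)]{ANNW} E.~Amid, F.~Nielsen, R.~Nock, and M.~K. Warmuth. The tempered Hilbert simplex distance and its application to non-linear embeddings of TEMs. arXiv:2311.13459, 2023.
\bibitem[Amir(1965)]{Amir} D.~Amir. On isomorphisms of continuous function spaces. \emph{Israel J. Math.}, 3, 1965.
\bibitem[Bernig(2009)]{Bernig} A.~Bernig. Hilbert geometry of polytopes. \emph{Arch. Math.}, 92, 2009.
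\bibitem[Birkhoff(1957)]{Birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85, 1957.
\bibitem[Bollob\'as(1965)]{Bollobas} B.~Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 16, 1965.
\bibitem[Cambern(1967)]{Cambern} M.~Cambern. On isomorphisms with small bound. \emph{Proc. Amer. Math. Soc.}, 18, 1967.
\bibitem[Cohen and Fausti(2024)]{CF} S.~N. Cohen and E.~Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, version of November 2024.
\bibitem[Colbois and Verovic(2008)]{CV} B.~Colbois and P.~Verovic. Hilbert domains quasi-isometric to normed vector spaces. arXiv:0804.1619, 2008.
\bibitem[de~la Harpe(1993)]{Harpe} P.~de~la Harpe. On Hilbert's metric for simplices. In \emph{Geometric Group Theory, Vol.~1}. Cambridge University Press, 1993.
\bibitem[Develin and Sturmfels(2004)]{DS} M.~Develin and B.~Sturmfels. Tropical convexity. \emph{Doc. Math.}, 9, 2004.
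\bibitem[Flamm and Parreau(2025)]{FP} X.~Flamm and A.~Parreau. Non-Archimedean Hilbert geometry and degenerations of real Hilbert geometries. arXiv:2503.22671, 2025.
\bibitem[Foertsch(2010)]{Foertsch} T.~Foertsch. On rough-isometry classes of Hilbert geometries. \emph{Pacific J. Math.}, 245, 2010.
\bibitem[Foertsch and Karlsson(2005)]{FK} T.~Foertsch and A.~Karlsson. Hilbert metrics and Minkowski norms. \emph{J. Geom.}, 83, 2005.
\bibitem[Galego and Porto~da Silva(2018)]{GP} E.~M. Galego and A.~L. Porto~da Silva. An Amir--Cambern theorem for quasi-isometries of $C_0(K,X)$ spaces. \emph{Pacific J. Math.}, 297, 2018.
\bibitem[G\'orak(2010)]{Gorak} R.~G\'orak. Coarse version of the Banach--Stone theorem. arXiv:1005.0937, 2010.
\bibitem[Hurewicz and Wallman(1941)]{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem[Lemmens and Walsh(2009)]{LW} B.~Lemmens and C.~Walsh. Isometries of polyhedral Hilbert geometries. arXiv:0904.3306, 2009.
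\bibitem[Nussbaum(1988)]{Nussbaum} R.~D. Nussbaum. Hilbert's projective metric and iterated nonlinear maps. \emph{Mem. Amer. Math. Soc.}, 75(391), 1988.
\bibitem[Vernicos(2015)]{Vernicos} C.~Vernicos. Lipschitz characterisation of polytopal Hilbert geometries. \emph{Osaka J. Math.}, 52, 2015.
\bibitem[Vernicos and Walsh(2018)]{VW} C.~Vernicos and C.~Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.
\bibitem[Walsh(2016)]{Walsh} C.~Walsh. Hilbert and Thompson geometries isometric to infinite-dimensional Banach spaces. arXiv:1610.07508, 2016.
\end{thebibliography}

\appendix

\section{Results Used in the Proofs}
Besides Rademacher's theorem, invariance of domain and standard facts on face lattices, we use the following.
\begin{itemize}
\item[(F1)] A domain that admits a map of finite coarse distortion into a finite-dimensional normed space is a polytope \citep[Theorem~1.4]{CV}.
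\item[(F2)] If finite sets satisfy $A_s\cap B_s=\emptyset$, and $A_s\cap B_{s'}\ne\emptyset$ for all $s\ne s'$, then $\sum_s\binom{|A_s|+|B_s|}{|A_s|}^{-1}\le1$ \citep{Bollobas}.
\item[(F3)] A finite union of closed sets of topological dimension at most $n-2$ does not disconnect $\bbR^n$ \citep[Chapters~III and~IV]{HW}.
\item[(F4)] The orthogonal automorphisms of the root system $A_{d-1}$ are the maps $\pm\pi$, with $\pi$ a coordinate permutation. This is classical.
\item[(F5)] In the setting of Theorem~\ref{thm:contr}, $\tanh\frac{\rho(Ax,Ay)}4\le\tanh\frac\Lambda4\,\tanh\frac{\rho(x,y)}4$ \citep[Theorem~2.6]{CF}.
\end{itemize}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:temp}]
(i) The map $f$ is injective, and both $f$ and its inverse on the image are uniformly continuous. The image is closed by completeness and open by invariance of domain, so $f$ is a homeomorphism. Subdivide a geodesic into short pieces and use $h_t(u)/u\to1$ as $u\to0$. This shows that $f$ is $D\lambda$-Lipschitz and that $f^{-1}$ is $\lambda^{-1}$-Lipschitz.

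(ii) Let $a=1-t>0$. Let $u,u'$ be the distances of a pair and of its image, in either order. If $h_t(u')\le Kh_t(u)$ with $K\ge1$, then $e^{au'}\le Ke^{au}$, so $u'\le u+a^{-1}\log K$. Together with (i), this gives one direction. Conversely, if $u'\le Ku$ and $u'\le u+b$, then
\[
h_t(u')=u'\int_0^1e^{asu'}\,\mathrm{d}s\le Ke^{ab}\,h_t(u).
\]

(iii) Use (i), and the inequality $h_t(Ku)\le Kh_t(u)$ for $K\ge1$, which follows from concavity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
We have $I(G)\cap I(G')=I(G\vee G')$, where $G\vee G'$ is the smallest face containing $G$ and $G'$. By the description through superlevel sets, $\Sigma(P)$ is therefore closed under coordinatewise minima of representatives. Given $w,w'\in\Sigma(P)$, consider the tropical segment \citep{DS}
\[
s\mapsto\min(w,\,w'+s\one),\qquad\min_i(w_i-w_i')\le s\le\max_i(w_i-w'_i).
\]
It runs from $w'$ to $w$ inside $\Sigma(P)$. It is piecewise linear with $0/1$ velocity vectors, so its length is at most $\|w-w'\|$. Hence it is a geodesic.

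Every $x\in P$ lies in a simplex of the barycentric subdivision: $x=\sum_{j=0}^n\mu_jb_{G_j}$ for some flag, with $\mu_j\ge0$, $\mu_0>0$ and $\sum_j\mu_j=1$. Put $p_k=\mu_0+\dots+\mu_{k-1}$, so that $0<p_1\le\dots\le p_d=1$. Define
\[
\Phi_P(x)=\sum_{k=1}^n\log\frac{p_{k+1}}{p_k}\;e_{G_k}.
\]
The $k$th coefficient vanishes exactly when $\mu_k=0$, so the definition does not depend on the flag. Every vector of nonnegative coefficients comes from exactly one $\mu$. Hence $\Phi_P$ is a bijection onto $\Sigma(P)$. On the block $I_k$, the vector $\Phi_P(x)$ takes the value $-\log p_k$.

For $i\in I_k$, we have $\ell_i(b_{G_j})>0$ when $j<k$, and $\ell_i(b_{G_j})=0$ when $j\ge k$. So $\ell_i(x)/p_k$ lies between two positive constants depending only on $P$. Thus $\|\theta-\Phi_P\|$ is bounded, and $\Phi_P$ is roughly isometric by \eqref{eq:theta}.

On the same simplex, $\ell_i=\sum_{j\le k}c_{ij}p_j$ for $i\in I_k$, with constants $c_{ij}$ and $c_{ik}=\ell_i(b_{G_{k-1}})>0$. Therefore $\mathrm{d}\log\ell=J\,\mathrm{d}\log p$, where $J_{ij}=c_{ij}p_j/\ell_i$ for $j\le k$ and $J_{ij}=0$ otherwise. The entries of $J$ are uniformly bounded, and $J\one=\one$. Choosing one row from each block gives a triangular matrix whose diagonal is bounded away from $0$. Its inverse is uniformly bounded and fixes $\one$. Hence $\|Jv\|$ and $\|v\|$ are uniformly comparable, and $\Phi_P$ changes the lengths of smooth curves in the simplex by a bounded factor. A segment in $P$ splits into finitely many pieces, each in one simplex. A piecewise linear geodesic in $\Sigma(P)$ splits into finitely many pieces, each in one chamber. So $\Phi_P$ and its inverse are Lipschitz.
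\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charts}]
Fix a chain of $n-1$ proper faces, and let $k$ be the missing codimension. Exactly two faces $G_k,G_k'$ complete it to a flag. Let $C,C'$ be the two chambers, and let $W\subset C\cup C'$ be the open set of points whose chain contains the fixed one. On $W\cap C$ put $\zeta=z$. On $W\cap C'$ let $\zeta$ be $z$ with entries $k$ and $k+1$ exchanged. The definitions agree on $C\cap C'$, where $z_k=z_{k+1}$. The map $\zeta$ is a bijection from $W$ onto the open set
\[
\zeta_1>\dots>\zeta_{k-1}>\max(\zeta_k,\zeta_{k+1}),\qquad\min(\zeta_k,\zeta_{k+1})>\zeta_{k+2}>\dots>\zeta_d .
\]
Since $I(G_k)\cap I(G_k')=I(G_{k-1})$, its inverse is given on both chambers by
\[
w_i=\begin{cases}
\zeta_j&i\in I_j,\ j\notin\{k,k+1\},\\
\zeta_k&i\in I(G_k)\setminus I(G_{k-1}),\\
\zeta_{k+1}&i\in I(G'_k)\setminus I(G_{k-1}),\\
\min(\zeta_k,\zeta_{k+1})&\text{otherwise.}
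\end{cases}
\]
Every $\zeta_j$ occurs among the $w_i$. An increment of $\min(\zeta_k,\zeta_{k+1})$ lies between the increments of $\zeta_k$ and $\zeta_{k+1}$, so it does not affect the variation norm. Thus $\zeta$ is an isometry.

Take as charts these maps and their restrictions to open sets, followed by arbitrary permutations. Properties (i) and (ii) are immediate. For (iii), a point with exactly $n-1$ faces in its chain lies in only one set $W$. On an open chamber, each of the maps above is $z$ followed by a fixed permutation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We match extreme points of the dual ball, in the spirit of \citet{Cambern}. The \emph{roots} are the functionals $\alpha_{ij}(v)=v_i-v_j$ with $i\ne j$, and $\|v\|=\max_\alpha\alpha(v)$. Call a root $\beta$ a \emph{partner} of the root $\alpha$ if
\[
\alpha(\one_S)=1\quad\Longrightarrow\quad\beta(L\one_S)\ge2-D .
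\]
Since $\one_{[d]\setminus S}=-\one_S$ in $H$, the root $-\beta$ is then a partner of $-\alpha$.

\smallskip\noindent\textbf{Every root has a partner.} For $\alpha=\alpha_{ij}$, let $v=\one_{\{i\}}-\one_{\{j\}}$. As $\|v\|=2$, some root $\beta$ has $\beta(Lv)\ge2$. If $i\in S$ and $j\notin S$, put $S'=\{i\}\cup([d]\setminus(S\cup\{j\}))$. Then $\one_S+\one_{S'}=v$ in $H$, so $\beta(L\one_S)\ge2-\|L\one_{S'}\|\ge2-D$.

\smallskip\noindent\textbf{Distinct roots have no common partner.} Call distinct roots $\alpha=\alpha_{ij}$ and $\alpha'=\alpha_{i'j'}$ \emph{adjacent} if $i=i'$ or $j=j'$. In that case $\alpha-\alpha'$ is a root. Let $\beta,\beta'$ be partners of distinct roots $\alpha,\alpha'$.

If $\alpha,\alpha'$ are not adjacent, then $S=\{i,j'\}$ has $\alpha(\one_S)=1$ and $\alpha'(\one_S)=-1$. Hence
\[
(\beta-\beta')(L\one_S)\ge4-2D>D\ge\|L\one_S\| .
\]
So $\beta$ and $\beta'$ are neither equal nor adjacent.

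If $j=j'$ and $\beta=\beta'$, then $\beta(L\one_{\{i,i'\}})=\beta(L\one_{\{i\}})+\beta(L\one_{\{i'\}})\ge4-2D>D$, which is impossible. The case $i=i'$ follows by negation.

\smallskip\noindent\textbf{The partners come from an isometry.} There are finitely many roots, so each $\alpha$ has exactly one partner $\alpha^*$, and $\alpha\mapsto\alpha^*$ is a permutation commuting with negation. It sends non-adjacent pairs to non-adjacent pairs. By counting, it also sends adjacent pairs to adjacent pairs. The standard inner product of two roots $\alpha,\alpha'$ is $\pm2$ if $\alpha'=\pm\alpha$, is $\pm1$ if $\alpha'$ is adjacent to $\pm\alpha$, and is $0$ otherwise. So the permutation preserves inner products and extends to an orthogonal map. By (F4), $\alpha^*=\alpha\circ g^{-1}$ for some $g\in\Gamma$.

If $i\in gS$ and $j\notin gS$, then $\alpha_{ij}$ is the partner of the root $\alpha_{ij}\circ g$, which takes the value $1$ at $\one_S$. Thus $\alpha_{ij}(L\one_S)\ge2-D$, that is, $L\one_S\in V_{gS}$.
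\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Uniqueness holds because the sets $V_S$ are disjoint. For existence, let $\mathcal M$ be the family of $\lfloor d/2\rfloor$-element subsets of $[d]$. Consider the convex set of pairs $(x,r)$, $r>0$, for which the closed ball of radius $r$ about $x$ lies in $B$. For $S\in\mathcal M$, let $y^S\in[0,D]^d$ be the representative with minimum $0$ of
\[
\big(F(x+r\one_S)-F(x)\big)/r .
\]
Put $A_S=\{i:y^S_i>D/2\}$ and $B_S=\{i:y^S_i<D/2\}$.

For distinct $S,S'\in\mathcal M$, we have $\|y^S-y^{S'}\|\ge\|\one_S-\one_{S'}\|=2$. All entries of $y^S-y^{S'}$ are at least $-D$, so some entry is at least $2-D>D/2$. Its index lies in $A_S\cap B_{S'}$. By (F2),
\[
\sum_{S\in\mathcal M}\binom{|A_S|+|B_S|}{|A_S|}^{-1}\le1 .
\]
Each term is at least $1/|\mathcal M|$, and is strictly larger if $|A_S|+|B_S|<d$. Hence no entry of any $y^S$ equals $D/2$. By continuity, $A_S$ does not depend on $(x,r)$.

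At almost every $x$, the derivative $F'(x)$ exists, and it satisfies \eqref{eq:bilip}. Let $g_x$ be given by Lemma~\ref{lem:linear}. Letting $r\to0$ and using \eqref{eq:round}, we get $g_xS=A_S$ for all $S\in\mathcal M$. The vectors $\one_S$ with $S\in\mathcal M$ span $H$, so $g_x=g$ does not depend on $x$.

Thus $F'(x)\one_S\in V_{gS}$ almost everywhere, for every $\emptyset\ne S\subsetneq[d]$. As $V_{gS}$ is closed and convex, integration gives the claim on almost every line of direction $\one_S$. Continuity of $F$ extends it to all such lines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose (i) holds, and let $\sigma$ be the isomorphism or anti-isomorphism. The map $\sum a_Ge_G\mapsto\sum a_Ge_{\sigma(G)}$ is a bijection $\Sigma(\Omega)\to\Sigma(P)$ taking chambers to chambers. In the coordinates $z$ it is the identity or $z\mapsto-(z_d,\dots,z_1)$, so it is an isometry on each chamber. Both spaces have piecewise linear geodesics, so it is an isometry. Composing with $\Phi_\Omega$ and $\Phi_P^{-1}$ gives (ii).

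By Lemma~\ref{lem:temp}(ii), condition (ii) implies (iii) for every $t<1$, and (iii) for one $t<1$ implies (iv). By Lemma~\ref{lem:temp}(i), a map of $t$-distortion less than $4/3$ also gives (iv). It remains to prove that (iv) implies (i). Let $f$ satisfy \eqref{eq:coarse} with $D<4/3$. By \eqref{eq:theta} and (F1), $\Omega$ is a polytope.

\smallskip\noindent\textbf{Step 1: Removing the additive error.} The map $\hat f=\Phi_P\circ f\circ\Phi_\Omega^{-1}$ satisfies \eqref{eq:coarse} with the same $\lambda$ and $D$. Both models are closed and invariant under positive scaling. The maps $F_m(w)=\hat f(mw)/(\lambda m)$ satisfy \eqref{eq:bilip} up to an additive error $O(1/m)$, and $F_m(0)\to0$. A subsequence converges on a countable dense set containing $0$. The limit extends to a map
\[
F:\Sigma(\Omega)\to\Sigma(P),\qquad F(0)=0,
\]
that satisfies \eqref{eq:bilip}. Its image is closed by completeness and open by invariance of domain. So $F$ is a homeomorphism.

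\smallskip\noindent\textbf{Step 2: A global sign.} Let $U=\Sigma^\circ(\Omega)\cap F^{-1}(\Sigma^\circ(P))$. Its complement $Z$ is a finite union of closed bi-Lipschitz images of cones of dimension at most $n-2$. So $Z$ has zero $(n-1)$-dimensional Hausdorff measure, and $U$ is connected by (F3).

Near a point of $U$, express $F$ in charts and apply Proposition~\ref{prop:local} on a small ball. This gives some $g\in\Gamma$. By uniqueness, $g$ is unchanged on passing to a smaller ball, and a change of charts multiplies it on the left and right by permutations. The sign of $g$ is therefore well defined and locally constant, hence constant on $U$. For $k\in[n]$, put $k^*=k$ if this sign is $+$, and $k^*=d-k$ if it is $-$.

\smallskip\noindent\textbf{Step 3: The image of a face.} Let $G$ be a proper face of $\bar\Omega$ of codimension $k$. We claim that
\begin{equation}\label{eq:gap}
z_{k^*}(F(e_G))-z_{k^*+1}(F(e_G))\ge2-D .
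\end{equation}
Let $C$ be the open chamber of a flag through $G$, with the chart $z$. In this chart the direction $e_G$ is $\one_S$, where $S=[k]$. The projection of $z(Z\cap C)$ along $\one_S$ is a null set in an $(n-1)$-dimensional space. So there are points $w\in C$, arbitrarily close to $0$, for which the segment $\gamma(s)=w+se_G$, $0\le s\le1$, lies in $C\cap U$.

Choose $0=s_0<\dots<s_m=1$ so that each $\gamma([s_{l-1},s_l])$ lies in an open ball in $C$ that $F$ maps into the domain of a chart $\zeta^l$. Permuting coordinates successively, we may assume that $\zeta^{l+1}=\zeta^l$ near $F(\gamma(s_l))$. By the uniqueness in Proposition~\ref{prop:local}, the maps $\zeta^l\circ F\circ z^{-1}$ then all have the same $g$. Summing their increments and using the convexity of $V_{gS}$, we obtain
\[
\zeta^m(F(w+e_G))-\zeta^1(F(w))\in V_{gS}.
\]
Moreover $\|\zeta^1(F(w))\|=\|F(w)\|\le D\|w\|$. Thus the $k^*$ entries of $\zeta^m(F(w+e_G))$ indexed by $gS$ exceed all other entries by at least $2-D-D\|w\|$. Sorting the entries gives
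\[
z_{k^*}(F(w+e_G))-z_{k^*+1}(F(w+e_G))\ge2-D-D\|w\| .
\]
Letting $w\to0$ proves \eqref{eq:gap}.

By \eqref{eq:gap}, the chain of $F(e_G)$ contains a face of codimension $k^*$ with coefficient at least $2-D$. Call it $\sigma(G)$. Since $\|F(e_G)\|\le D$, the representative $y^G$ of $F(e_G)$ with minimum $0$ satisfies
\begin{equation}\label{eq:levels}
y^G_i\in[2-D,\,D]\ \text{ for }i\in I(\sigma(G)),\qquad y_i^G\in[0,\,2D-2]\ \text{ otherwise.}
\end{equation}

\smallskip\noindent\textbf{Step 4: Recovering the lattice.} Let $G,G'$ be incomparable proper faces. Then $\|y^G-y^{G'}\|\ge\|e_G-e_{G'}\|=2$. Suppose that $I(\sigma(G))\subseteq I(\sigma(G'))$. By \eqref{eq:levels}, all entries of $y^G-y^{G'}$ then lie in $[-D,\,2D-2]$. This gives $2\le3D-2$, contrary to $D<4/3$. By symmetry, $\sigma(G)$ and $\sigma(G')$ are incomparable, and in particular distinct.

Distinct comparable faces have different codimensions, and so do their images. Hence $\sigma$ is an injection on proper faces that sends incomparable pairs to incomparable pairs. The map $y\mapsto D\cdot F^{-1}(y)$ also satisfies \eqref{eq:bilip} and fixes $0$, so there is such an injection in the other direction. The two polytopes therefore have equally many proper faces and equally many incomparable pairs. It follows that $\sigma$ is a bijection that preserves comparability in both directions.

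The order of two comparable faces is determined by their codimensions. Since $\sigma$ sends codimension $k$ to $k^*$, it is an order isomorphism if the sign is $+$, and an anti-isomorphism if the sign is $-$. Adding the two improper faces gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $d=3$, give $H$ the Euclidean norm $|v|^2=\frac32\sum_i(v_i-\bar v)^2$, where $\bar v$ is the mean of the entries. The unit ball of $\|\cdot\|$ is a regular hexagon inscribed in the Euclidean unit circle, so
\[
|v|\le\|v\|\le\tfrac2{\sqrt3}\,|v| .
\]
Each chamber becomes a Euclidean sector of angle $\pi/3$. The model of an $N$-gon consists of $2N$ chambers glued cyclically. Its Euclidean path metric $\delta_N$ is thus that of a flat cone of angle $2\pi N/3$. By Proposition~\ref{prop:model},
\[
\delta_N(w,w')\le\|w-w'\|\le\tfrac2{\sqrt3}\,\delta_N(w,w').
\]
In polar coordinates, define $F(r,\phi)=(r,(1+\frac1N)\phi)$. This is a homeomorphism onto the cone of angle $2\pi(N+1)/3$, and it multiplies Euclidean lengths by factors in $[1,1+\frac1N]$. Hence
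\[
\tfrac{\sqrt3}2\,\|w-w'\|\le\|F(w)-F(w')\|\le\tfrac2{\sqrt3}\big(1+\tfrac1N\big)\|w-w'\| .
\]
The ratio of the two constants is $\frac43(1+\frac1N)$. Composing with the maps of Proposition~\ref{prop:model} adds only a bounded error. The two polygons have different numbers of faces, so condition (i) of Theorem~\ref{thm:main} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normed}]
Let $X$ be an $n$-dimensional normed space, and let $f:\Omega\to X$ have coarse distortion at most $D$. By (F1), $\Omega$ is a polytope. Rescaling $f\circ\Phi_\Omega^{-1}$ as in Step~1 above gives a map $\Sigma(\Omega)\to X$ that multiplies all distances by factors in $[1,D]$. Its derivative at a point of differentiability in an open chamber is a linear isomorphism $L:H\to X$ with $\|v\|\le\|Lv\|_X\le D\|v\|$. Then $L^{-1}\circ f:\Omega\to H$ has coarse distortion at most $D^2$.

The space $H$ is isometric to the Hilbert geometry of a simplex, and the face lattice of a simplex is self-dual. As $\Omega$ is not a simplex, Theorem~\ref{thm:main} gives $D^2\ge4/3$. The two bounds on $c_t$ now follow from Lemma~\ref{lem:temp}(i) and~(ii).

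For $t\ge1$, Lemma~\ref{lem:temp}(iii) and (F1) show that $c_t$ is finite only for polytopes. It is finite for every polytope, because polytopal Hilbert geometries are bi-Lipschitz to $\bbR^n$ \citep{Bernig,Vernicos}.

On the cube $(-1,1)^n$, put $u_i(x)=\log\frac{1+x_i}{1-x_i}$. The numbers $\log\frac{1+x_i}{1+y_i}$ and $\log\frac{1-x_i}{1-y_i}$ have opposite signs, and their difference is $u_i(x)-u_i(y)$. By \eqref{eq:theta},
\[
\|u(x)-u(y)\|_\infty\le\rho(x,y)\le2\,\|u(x)-u(y)\|_\infty .
\]
Since $h_t(2s)\le2h_t(s)$ for $t\ge1$, the map $u$ has $t$-distortion at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
Write $R(u)=h_t(\varphi_\Lambda(u))/h_t(u)$. By (F5), $\kappa_t(A)\le\sup R$. For the reverse inequality, note that
\begin{equation}\label{eq:phi}
\varphi_\delta(u)=2\log\frac{1+e^{(u+\delta)/2}}{e^{u/2}+e^{\delta/2}}\qquad(u,\delta>0).
\end{equation}
Take $x,y$ with $\delta=\rho(Ax,Ay)>0$, scaled so that $M(Ax/Ay)=M(Ay/Ax)=e^{\delta/2}$. Given $u>0$, put $q=e^{u/2}$, $x'=qx+y$ and $y'=x+qy$. Both $qy'-x'$ and $qx'-y'$ lie in $\calC$, so $\rho(x',y')\le u$. For $0<\beta<q$, the vector
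\[
\beta Ay'-Ax'=(\beta q-1)Ay-(q-\beta)Ax
\]
lies in $\calC$ iff $(\beta q-1)/(q-\beta)\ge e^{\delta/2}$. Hence $M(Ax'/Ay')=(1+qe^{\delta/2})/(q+e^{\delta/2})$. By symmetry and \eqref{eq:phi}, $\rho(Ax',Ay')=\varphi_\delta(u)>0$. So $\kappa_t(A)\ge h_t(\varphi_\delta(u))/h_t(u)$, and letting $\delta\to\Lambda$ gives $\kappa_t(A)\ge R(u)$.

It remains to evaluate $\sup R$. Let $\tau=\tanh(\Lambda/4)$. We have $\varphi_\Lambda(u)\le\tau u$ by concavity of $\tanh$, and $\varphi_\Lambda(u)=\tau u+O(u^3)$. Therefore $R<1$ and
\begin{equation}\label{eq:small}
R(u)=\tau\big(1+\tfrac12(t-1)(1-\tau)u\big)+O(u^2)\qquad(u\to0).
\end{equation}
For $t\le1$, convexity gives $h_t(\tau u)\le\tau h_t(u)$, so $\sup R=\tau$.

For $t>1$, put $a=2(t-1)$, $\xi=e^{-u/2}$ and $\eta=e^{-\Lambda/2}$. By \eqref{eq:phi},
\[
R=\frac{1-m^a}{1-\xi^a},\qquad m=\frac{\xi+\eta}{1+\xi\eta}=1-\frac{(1-\xi)(1-\eta)}{1+\xi\eta}\ge\xi+\eta-\xi\eta .
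\]
In particular, $R\to1-\eta^a=1-e^{-(t-1)\Lambda}$ as $u\to\infty$.

If $a\ge1$, convexity of $s\mapsto s^a$ gives $(\xi+\eta-\xi\eta)^a+(\xi\eta)^a\ge\xi^a+\eta^a$. Then $1-m^a\le(1-\xi^a)(1-\eta^a)$, so $\sup R=1-\eta^a$.

If $0<a<1$, then $R=(1-\eta^a)(1+\xi^a)+o(\xi^a)$ as $\xi\to0$. Together with \eqref{eq:small}, this shows that $R$ takes values above each of its two limits, $\tau$ and $1-\eta^a$. Its supremum is therefore attained, exceeds both limits, and is smaller than $1$.
\end{proof}

\end{document}
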